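# How Much Does Exiting Early Help? A Sharp PAC-Bayesian Bound for Adaptive Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deep layers of an early-exit network serve only some of its inputs, yet the PAC-Bayesian bound of Guo, Wu and Yiu charges every layer in full. We determine the correct charge. **(1) An Exit-Weighted Bound:** The generalization gap is at most $\sqrt{\Gamma/(2n)}+\sqrt{18/n}$. Here $\Gamma$ is computed from the KL divergences of the network's prefixes, the confidence level, and the exit frequencies on the training set. The bound has no entropy term and no dependence on the maximum depth $K$, and it needs no label-independence assumption. **(2) Matching Lower Bounds:** The term $\sqrt{\Gamma/(2n)}$ is asymptotically optimal, constant included, for every exit distribution and every profile of divergences. A second bound covers small losses. **(3) Sample Complexity:** With $d$ bits per layer, small excess risk $\epsilon$ takes $\Theta(d\Lambda/\epsilon^2)$ samples in the worst case, for an explicit effective depth $\Lambda$. The rate $(d\,\mathbb E[D]+H(D))/\epsilon^2$ proposed earlier can be too small by a factor of order $\ln K$. **(4) An Exact Criterion:** Early exit lowers the leading term precisely when some prefix serves a larger share of the inputs than its share of the divergence.

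## I. Introduction

An early-exit network stops at the first layer whose prediction it trusts [2]. A layer that few inputs reach can do little harm by overfitting, and a generalization bound should reflect this.

**The Theoretical Gap.** For label-independent exit policies, Guo, Wu and Yiu [1, Theorem 1] bound the generalization gap of a posterior $Q$ by
$$\sqrt{\frac{\mathrm{KL}(Q\|P)+\mathbb E_Q[H(D)]+\ln(2\sqrt n/\delta)}{2n}},\tag{1}$$
where $H(D)$ is the entropy of the exit depth. Entropy is nonnegative, so (1) is never below the classical bound [3], [4], which ignores exits. Bounds that treat each exit separately ([1, Theorem 3], [7], [9]) do use the exit frequencies. However, they pay for a shared layer again at every later exit.

**Key Insight.** Information stored in a layer affects only the inputs that reach that layer, and it can be spent only once. The inputs that exit by depth $k$ therefore share one budget, the divergence of the first $k$ layers. We show that the worst-case gap is given by the most damaging allocation of these nested budgets.

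**Contributions.**

*(1) An Exit-Weighted Bound.* We replace the numerator of (1) by the value $\Gamma$ of that allocation problem, with an explicit remainder that is uniform in $K$ (§III-A, §III-F). In one example the complexity falls from order $K$ to order $\ln^2K$ (§IV).

*(2) Optimality.* We add a bound for small losses (§III-B) and prove matching lower bounds for both results (§III-C).

*(3) Sample Complexity.* We find the minimax rate for every exit distribution, which corrects [1, Theorem 5] (§III-D).

*(4) When Early Exit Helps.* We give a necessary and sufficient condition (§III-E).

## II. Preliminaries

### A. Notation and Setup

The sample $S=(z_1,\dots,z_n)$ is drawn i.i.d. from $\mathcal P$, and $\mathcal Pf$ denotes the mean of $f$ under $\mathcal P$. A network has parameters $w=(w_1,\dots,w_K)$, with $K\ge2$. On an example $z=(x,y)$ it exits at depth $D(w,z)\in\{1,\dots,K\}$ and incurs a loss $\ell(w,z)\in[0,1]$. Both functions are jointly measurable.

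**Assumption 1 (Sequential Evaluation).** For each $k$, the functions $\mathbf 1\{D=k\}$ and $\ell\cdot\mathbf 1\{D=k\}$ depend on $w$ only through $w_{\le k}=(w_1,\dots,w_k)$.

This holds when $w_k$ collects the backbone, head and router parameters first used at depth $k$. It holds trivially if all parameters are placed in $w_1$, so the setting of [1] is covered. Exits may depend on the label.

Fix a prior $P$ on $w$, independent of $S$. A *posterior* is any law $Q$ with $\mathrm{KL}(Q\|P)<\infty$. Neither law need be a product. Write
$$L(Q)=\mathbb E_Q\,\mathcal P\ell(w,\cdot),\qquad \hat L(Q)=\mathbb E_Q\frac1n\sum_t\ell(w,z_t),\qquad \mathrm{gap}(Q)=L(Q)-\hat L(Q).$$
The *prefix divergences* and *empirical exit frequencies* are
$$C_k=\mathrm{KL}(Q_{\le k}\|P_{\le k}),\qquad \hat p_k=\mathbb E_Q\frac1n\sum_t\mathbf 1\{D(w,z_t)=k\},$$
where $Q_{\le k}$ and $P_{\le k}$ are the marginal laws of $w_{\le k}$. Thus $0=C_0\le C_1\le\dots\le C_K=\mathrm{KL}(Q\|P)$.

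### B. Exit-Weighted Divergence: The Key Complexity Measure

A *profile* is a sequence $0=B_0\le B_1\le\dots\le B_K<\infty$. For $c\ge0$, the profile $B+c$ has $c$ added to $B_1,\dots,B_K$.

**Definition 1 (Exit-Weighted Divergence).** For a profile $B$ and a probability vector $p$,
$$\sqrt{\Gamma(B,p)}=\max\Big\{\sum_{k=1}^K\sqrt{p_ka_k}\ :\ a_k\ge0,\quad a_1+\dots+a_k\le B_k\ \text{ for all }k\Big\}.$$

The maximum is found by a concave-envelope construction. Put $F_k=p_1+\dots+p_k$ and $k_0=0$. While $F_{k_{j-1}}<1$, let
$$s_j=\min_{k:\,F_k>F_{k_{j-1}}}\frac{B_k-B_{k_{j-1}}}{F_k-F_{k_{j-1}}},$$
and let $k_j$ be a minimizer. This produces *blocks* $(k_{j-1},k_j]$, $j=1,\dots,J$, with $F_{k_J}=1$. Write $\Delta B_j=s_j\Delta F_j$ and $\Delta F_j$ for the increments of $B$ and $F$ over block $j$.

**Lemma 1 (Evaluation).** For $0<y_1\le\dots\le y_K$, let
$$G(y)=\frac12\sum_k\Big(\frac{B_k-B_{k-1}}{y_k}+p_ky_k\Big).$$

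(i) We have $s_1\le\dots\le s_J$ and $\sqrt{\Gamma(B,p)}=\sum_j\sqrt{\Delta B_j\,\Delta F_j}=\inf_yG(y)$. An optimal allocation is $a_k=s_jp_k$ on block $j$, with $a_k=0$ for $k>k_J$.

(ii) The function $\sqrt\Gamma$ is nondecreasing in $B$ and concave in $p$. Also $\sqrt{\Gamma(B+c,p)}\le\sqrt{\Gamma(B,p)}+\sqrt c$.

(iii) If $B_1>0$, then
$$\sum_kp_kB_k\le\Gamma(B,p)\le\Big(\sum_k\frac{B_k-B_{k-1}}{B_k}\Big)\sum_kp_kB_k.$$

**Proof.** (i) For all $k\ge k_{j-1}$ we have $B_k-B_{k_{j-1}}\ge s_j(F_k-F_{k_{j-1}})$, with equality at $k_j$. This gives $s_{j+1}\ge s_j$. It also shows that the stated allocation is feasible, and its value is $\sum_j\sqrt{s_j}\,\Delta F_j$.

For any feasible $a$, summation by parts gives $\sum_ka_k/y_k\le\sum_k(B_k-B_{k-1})/y_k$, because $1/y_k$ is positive and nonincreasing. Since $2\sqrt{p_ka_k}\le a_k/y_k+p_ky_k$, we get $\sqrt\Gamma\le G(y)$.

Now take $y_k=\sqrt{s_j}+\eta$ on block $j$ and $y_k=1/\eta$ for $k>k_J$. As $\eta\downarrow0$, $G(y)$ tends to $\sum_j\sqrt{s_j}\,\Delta F_j$, so the three quantities agree.

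(ii) Monotonicity is immediate. Concavity holds because $G$ is affine in $p$. If $a$ is feasible for $B+c$, write $a=a'+a''$, where $a'$ has partial sums $(a_1+\dots+a_k-c)_+$. Then $a'$ is feasible for $B$, and $a''\ge0$ has total at most $c$. Apply subadditivity of the square root and Cauchy–Schwarz.

(iii) Put $X=\sum_k(B_k-B_{k-1})/y_k$. Then $Xy_k\ge B_k$ for each $k$, so $G(y)^2\ge X\sum_kp_ky_k\ge\sum_kp_kB_k$. For the upper bound, take $y_k=tB_k$ and minimize over $t>0$. ∎

### C. Existing Bounds and Their Limitations

Table I lists the leading complexity terms. The per-exit row counts the learned backbone as part of each exit's classifier. Theorem 6 shows that $\Gamma$ is never larger than the other entries.

*Table I. Leading term of $2n\cdot(\text{bound})^2$, with confidence terms omitted.*

| Bound | Complexity | Discounts rarely used layers | Charges shared layers once |
|---|---|---|---|
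| Classical [3], [4] | $C_K$ | No | Yes |
| [1, Theorem 1] | $C_K+\mathbb E_QH(D)$ | No | Yes |
| Per-exit, as in [1, Theorem 3] | $(\sum_k\sqrt{p_kC_k})^2$ | Yes | No |
| **Theorem 1** | $\Gamma(C,\hat p)$ | **Yes** | **Yes** |

## III. Main Theoretical Results

### A. PAC-Bayesian Bounds for Adaptive Depth

**Theorem 1 (Main Generalization Bound).** Under Assumption 1, for every $\delta\in(0,1)$, with probability at least $1-\delta$, all posteriors $Q$ satisfy
$$L(Q)\le\hat L(Q)+\sqrt{\frac{\Gamma\big(C+\ln\frac1\delta,\ \hat p\big)}{2n}}+\sqrt{\frac{\min\{\ln(K+1),\,18\}}{n}}.\tag{2}$$

The right side involves no population quantity. In particular, the router may be fitted on the same sample that gives $\hat p$.

**Proof.** Call a sequence $0<\lambda_1\le\dots\le\lambda_K$ a *schedule*.

*Step 1 (Loss Decomposition).* Put $\psi(\theta)=\dfrac{\theta/2}{\sinh(\theta/2)}$ and
$$r_\lambda(\ell)=\psi(\lambda)\big[(1-\ell)e^{\lambda/2}+\ell e^{-\lambda/2}\big]=\tfrac\lambda2\coth\tfrac\lambda2+\lambda\big(\tfrac12-\ell\big).$$
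Given a schedule and $\theta>0$, define
$$T_\theta(w,z)=\begin{cases}r_{\lambda_D}(\ell)&\text{if }\lambda_D\le\theta,\\ \psi(\theta)^2&\text{if }\lambda_D>\theta,\end{cases}$$
where $D=D(w,z)$ and $\ell=\ell(w,z)$. We claim that, for every $(w,z)$,
$$\int_0^\infty(T_\theta-1)\frac{d\theta}{\theta^2}=\frac12-\ell,\qquad -\int_0^\infty\ln T_\theta\,\frac{d\theta}{\theta^2}\le\ell-\frac12+\frac{\lambda_D}8.\tag{3}$$

Write $\lambda=\lambda_D$. The function $(\psi(\theta)^2-1)/\theta^2$ has antiderivative $\frac1\theta-\frac12\coth\frac\theta2$, which tends to $0$ as $\theta\downarrow0$. The first integral is therefore
$$\frac1\lambda-\frac12\coth\frac\lambda2+\frac{r_\lambda(\ell)-1}\lambda=\frac12-\ell.$$

For the second, $\sinh x\le xe^{x^2/6}$ gives $-\ln\psi(\theta)\le\theta^2/24$. So the range $\theta<\lambda$ contributes at most $\lambda/12$. By convexity, $r_\lambda(\ell)\ge\psi(\lambda)e^{\lambda(1/2-\ell)}$. So the range $\theta\ge\lambda$ contributes at most $\lambda/24+\ell-\frac12$. This proves (3).

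*Step 2 (Prefix Change of Measure).* For a bounded positive function $T$ of $z$, let
$$M(T)=e^{-n(\mathcal PT-1)}\prod_{t=1}^nT(z_t).$$
Since $x\le e^{x-1}$,
$$M(T)\le\prod_t\frac{T(z_t)}{\mathcal PT},\qquad\text{and hence}\qquad\mathbb E_SM(T)\le1.\tag{4}$$
Average the identity in (3) over $\mathcal P$, the inequality over $S$, and both over $Q$. This gives
$$n\Big(\mathrm{gap}(Q)-\frac18\sum_k\hat p_k\lambda_k\Big)\le\int_0^\infty\mathbb E_Q\ln M(T_\theta)\,\frac{d\theta}{\theta^2}.$$
Fubini's theorem applies because $T_\theta-1$ and $\ln T_\theta$ are uniformly bounded, and are $O(\theta^2)$ near $0$.

For $\theta<\lambda_1$ the function $T_\theta$ is constant, so $M(T_\theta)\le1$ by (4). For $\theta\ge\lambda_1$, let $k(\theta)=\max\{k:\lambda_k\le\theta\}$. By Assumption 1, $T_\theta$ depends on $w$ only through $w_{\le k(\theta)}$. Apply the Donsker–Varadhan inequality $\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^f$ to this prefix:
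$$\mathbb E_Q\ln M(T_\theta)\le C_{k(\theta)}+\ln\mathbb E_PM(T_\theta).$$
Integrating, we obtain for every sample, posterior and schedule
$$\mathrm{gap}(Q)\le\sum_k\Big(\frac{C_k-C_{k-1}}{n\lambda_k}+\frac{\hat p_k\lambda_k}8\Big)+\frac1n\int_{\lambda_1}^\infty\ln\mathbb E_PM(T_\theta)\,\frac{d\theta}{\theta^2}.\tag{5}$$

*Step 3 (One Event for All Schedules).* Let $u^2=2\min\{\ln(K+1),18\}$ and $\theta_i=u\,i^2\sqrt{8/n}$ for $i\ge1$. A *grid schedule* is one with values in $\{\theta_1,\theta_2,\dots\}$. For fixed $\theta$, grid schedules produce only finitely many functions $T_\theta$. Let $M^*_\theta(w)$ be the maximum of $M(T_\theta(w,\cdot))$ over them.

Proposition 7 in §III-F provides numbers $A_i\ge0$ such that, for every $w$,
$$\mathbb E_SM_\theta^*(w)\le e^{A_i}\ \text{ for }\theta\in[\theta_i,\theta_{i+1}),\qquad \sum_{i\ge1}A_i\Big(\frac1{i^2}-\frac1{(i+1)^2}\Big)+\frac1e\le u^2.\tag{6}$$
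Put $W_\theta=e^{-A_i}\mathbb E_PM_\theta^*$ on $[\theta_i,\theta_{i+1})$. By Markov's inequality, the event
$$\theta_1\int_{\theta_1}^\infty W_\theta\,\frac{d\theta}{\theta^2}\le\frac1\delta$$
has probability at least $1-\delta$. It involves neither $Q$ nor a schedule.

On this event, take any grid schedule. Jensen's inequality for the probability measure $\lambda_1\theta^{-2}d\theta$ on $[\lambda_1,\infty)$ gives
$$\int_{\lambda_1}^\infty\ln W_\theta\,\frac{d\theta}{\theta^2}\le\frac1{\lambda_1}\ln\frac{\lambda_1}{\theta_1\delta}\le\frac{\ln(1/\delta)}{\lambda_1}+\frac1{e\theta_1},$$
where we used $(\ln x)/x\le1/e$. By (6), the integral in (5) is then at most $\ln(1/\delta)/\lambda_1+u^2/\theta_1$.

Write $\lambda_k=y_k\sqrt{8/n}$, and let $G$ be as in Lemma 1 with $B=C+\ln(1/\delta)$ and $p=\hat p$. Then (5) becomes
$$\mathrm{gap}(Q)\le\frac{G(y)+u/2}{\sqrt{2n}}\tag{7}$$
for all $Q$ and all nondecreasing $y$ with values in $\{ui^2:i\ge1\}$.

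*Step 4 (Choice of Schedule).* Form the blocks of $(B,\hat p)$. On block $j$, set $y_k=y^{(j)}:=ui^2$, where $i\ge1$ satisfies $ui(i-1)\le\sqrt{s_j}<ui(i+1)$. These values are nondecreasing in $j$, and $(\sqrt{s_j}-y^{(j)})^2\le u\,y^{(j)}$. Block $j$ contributes to $G(y)$ the amount
$$\frac{\Delta F_j}2\Big(\frac{s_j}{y^{(j)}}+y^{(j)}\Big)=\Delta F_j\Big(\sqrt{s_j}+\frac{(\sqrt{s_j}-y^{(j)})^2}{2y^{(j)}}\Big)\le\Delta F_j\Big(\sqrt{s_j}+\frac u2\Big).$$
For $k>k_J$ we have $\hat p_k=0$, and we let $y_k\to\infty$ along the grid. By (7) and Lemma 1(i),
$$\mathrm{gap}(Q)\le\frac{\sqrt{\Gamma(B,\hat p)}+u}{\sqrt{2n}},$$
which is (2). ∎

When exits bring no gain, the remainder in (2) can make it slightly larger than (1). Part (b) below removes this possibility.

**Corollary 2 (Fixed Schedules and Domination).** Each of the following holds with probability at least $1-\delta$, for all $Q$ simultaneously.

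(a) For a schedule chosen before seeing $S$,
$$\mathrm{gap}(Q)\le\sum_k\Big(\frac{C_k-C_{k-1}}{n\lambda_k}+\frac{\hat p_k\lambda_k}8\Big)+\frac{\ln(1/\delta)}{n\lambda_1}.$$

(b) For $n\ge16$, the gap is at most the minimum of two quantities: the gap bound in (2) at confidence parameter $\delta/6$, and (1) with its entropy term deleted.

**Proof.** (a) By (4) and Markov's inequality, $\lambda_1\int_{\lambda_1}^\infty\mathbb E_PM(T_\theta)\theta^{-2}d\theta\le1/\delta$ with probability at least $1-\delta$. Apply Jensen's inequality in (5).

(b) Apply (a) to the constant schedules $y\sqrt{8/n}$ with $y=\sqrt2(i+\frac12)$, for integers $1\le i\le\sqrt n$. Give each the failure probability $\sqrt e\,\delta/(2\sqrt n)$. The total is below $5\delta/6$.

Let $b=C_K+\ln(2\sqrt n/\delta)$, so that $b>2$. If $b\ge2n$, then $\mathrm{gap}(Q)\le\sqrt{b/(2n)}$ trivially. Otherwise one of these $y$ satisfies $(y-\sqrt b)^2\le\frac12$, and
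$$\mathrm{gap}(Q)\le\frac1{\sqrt{8n}}\Big(\frac{b-1/2}y+y\Big)\le\sqrt{\frac b{2n}}.$$
Intersect with the event of Theorem 1 at $\delta/6$. ∎

### B. Tighter Bounds via Nested Divergences

Square-root bounds are loose when the loss is small, or when a layer can memorize all the inputs that reach it. The next result covers these regimes for losses in $\{0,1\}$.

For a law $\mu$ of the pair $(D,\ell)$, let $\mu^{(k)}$ be the law obtained by merging all outcomes with $D>k$ into one. Define
$$\mathcal R_n(\nu,B)=\sup\big\{\mu\{\ell=1\}\ :\ n\,\mathrm{KL}(\nu^{(k)}\|\mu^{(k)})\le B_k\ \text{ for all }k\big\}.$$
Let $\hat\mu_Q$ be the law of $(D,\ell)$ when $w\sim Q$ and $z$ is uniform on $S$. Let $\mu_Q$ be its law when $z\sim\mathcal P$ instead.

**Theorem 3 (Nested kl Bound).** Let $\ell\in\{0,1\}$ and $v=\ln\big(2(K+1)(n+1)^2\big)$. With probability at least $1-\delta$, all posteriors satisfy
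$$L(Q)\le\mathcal R_n(\hat\mu_Q,B),\qquad B_k=\big(\sqrt{C_k}+\tfrac32\sqrt v\big)^2+\ln\tfrac1\delta.$$

Keeping only the constraint $k=K$ gives a PAC-Bayes-kl bound [4], [6] with budget $B_K$. The other constraints can only lower it.

**Proof.** *Step 1 (Checkpoints).* Fix integers $0=m_0\le m_1\le\dots\le m_j\le K$. Coarsen $(D,\ell)$ to $(i,\ell)$ if $m_{i-1}<D\le m_i$, and to a single symbol if $D>m_j$. The result depends on $w$ only through $w_{\le m_j}$.

For fixed $w$, let $\hat q$ and $q$ be its empirical and population laws. There are at most $(n+1)^{2j}$ possible values of $\hat q$, and each has probability at most $e^{-n\mathrm{KL}(\hat q\|q)}$ [17, Theorem 11.1.4]. Hence $\mathbb E_Se^{n\mathrm{KL}(\hat q\|q)}\le(n+1)^{2j}$.

Sum $e^{-jv}\,\mathbb E_Pe^{n\mathrm{KL}(\hat q\|q)}$ over all $j\ge1$ and the at most $(K+1)^j$ tuples of length $j$. The sum has mean at most $\sum_j2^{-j}=1$. Apply Markov's inequality, then Donsker–Varadhan on the prefix, then joint convexity of KL. With probability at least $1-\delta$, for all tuples and all $Q$,
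$$n\,\mathrm{KL}(\text{coarsened }\hat\mu_Q\,\|\,\text{coarsened }\mu_Q)\le C_{m_j}+jv+\ln(1/\delta).\tag{8}$$

*Step 2 (Choice of Checkpoints).* Given $Q$, take $m_j=\max\{k\ge0:C_k\le j^2v\}$ for $j=1,2,\dots$, until $m_j=K$. Define a law $\mu'$ that gives each class $(m_{j-1},m_j]\times\{\ell\}$ its $\mu_Q$-mass. Within a class, spread that mass in proportion to $\hat\mu_Q$, or arbitrarily if $\hat\mu_Q$ vanishes there.

Then $\mu'\{\ell=1\}=L(Q)$, and $n\,\mathrm{KL}(\hat\mu_Q^{(m_j)}\|\mu'^{(m_j)})$ equals the left side of (8). If $m_{j-1}<k\le m_j$, then $C_k\ge(j-1)^2v$. By data processing,
$$n\,\mathrm{KL}(\hat\mu_Q^{(k)}\|\mu'^{(k)})\le(j+\tfrac12)^2v+\ln(1/\delta)\le B_k.$$
So $\mu'$ is feasible in the definition of $\mathcal R_n$. ∎

### C. Matching Lower Bounds

**Theorem 4 (Optimality).** Fix $n$, a profile $B$, and $\eta\in(0,1)$. In each case below there are a data distribution, a network with label-independent exits and 0-1 loss, a prior, and a learning rule with the following property. With probability at least $1-\eta$, we have $C_k\le B_k$ for all $k$, and:

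(a) for any prescribed law $\nu$ of $(D,\ell)$, $\hat\mu_Q=\nu$ and $L(Q)\ge\mathcal R_n(\nu,B)-2\eta$;

(b) for any prescribed exit distribution $p$, $\hat p=p$ and
$$\mathrm{gap}(Q)\ge(1-\eta)\sqrt{\frac{\Gamma(B,p)}{2n+4s_J}},$$
where $s_J$ is the largest slope of $(B,p)$.

**Proof.** *Step 1 (Construction).* Take laws $\nu,\mu$ of $(D,\ell)$ with $\mathrm{KL}(\nu\|\mu)<\infty$. Let $x$ be uniform on $R\ge n^2/\eta$ points, and let the label always be $0$. Layer $k$ stores one symbol from $\{0,1,\bot\}$ for each $x$. The network exits at the first symbol other than $\bot$ and predicts that symbol. If there is none, it predicts $0$ at depth $K$.

To sample from the prior, draw $(D_x,\ell_x)\sim\mu$ independently for each $x$. Store $\ell_x$ at layer $D_x$ and $\bot$ at the other layers. The posterior does the same, except that it uses $\nu$ for the inputs that occur in $S$.

With probability at least $1-\eta$, the $n$ training inputs are distinct. On that event,
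$$\hat\mu_Q=\nu,\qquad\mu_Q=\big(1-\tfrac nR\big)\mu+\tfrac nR\,\nu,\qquad C_k=n\,\mathrm{KL}(\nu^{(k)}\|\mu^{(k)}).$$
The last identity holds because the first $k$ layers record exactly the merged outcome of each $x$. Choosing $\mu$ within $\eta$ of the supremum in $\mathcal R_n$ proves (a).

*Step 2 (Spending the Budget).* Give both $\mu$ and $\nu$ the depth marginal $p$. Given $D=k$, let $\ell$ have mean $\frac12$ under $\mu$ and mean $\frac12-\beta_k$ under $\nu$, where $\beta_k=\sqrt{s_j/(2n+4s_j)}$ on block $j$. The divergence between these two Bernoulli laws is
$$\sum_{i\ge1}\frac{(2\beta_k)^{2i}}{2i(2i-1)}\le-\frac12\ln(1-4\beta_k^2)=\frac12\ln\Big(1+\frac{2s_j}n\Big)\le\frac{s_j}n.$$
So $C_k\le a_1+\dots+a_k\le B_k$, with $a$ as in Lemma 1(i). Finally,
$$\mathrm{gap}(Q)=\Big(1-\frac nR\Big)\sum_kp_k\beta_k\ge(1-\eta)\frac{\sum_j\sqrt{s_j}\,\Delta F_j}{\sqrt{2n+4s_J}}.\qquad∎$$

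**Remark 1 (Sharpness).** Consider any generally valid bound on the gap that is a function of $(n,\delta,\hat p,C)$ and is nondecreasing in $C$. By (b), it is at least $\sqrt{\Gamma(C,\hat p)/(2n+4s_J)}$. By Lemma 1(ii), the bound of Theorem 1 is at most
$$\frac{\sqrt{\Gamma(C,\hat p)}+\sqrt{\ln(1/\delta)}+6}{\sqrt{2n}}.$$
For fixed $\delta$, the ratio of the two tends to $1$ as $\Gamma\to\infty$ and $s_J/n\to0$, uniformly in $K$. Without any condition on $s_J$, part (a) matches Theorem 3 up to an additive $\frac32\sqrt v+\sqrt{\ln(1/\delta)}$ in each $\sqrt{C_k}$.

### D. Sample Complexity Analysis

Define the *effective depth* $\Lambda(p)=\Gamma((1,2,\dots,K),p)$. Let $p^*$ be obtained by averaging $p$ over each block, with $p^*_k=0$ for $k>k_J$. By Lemma 1(i) and its proof, the distribution function of $p^*$ is the least concave majorant of that of $p$. Lemma 1 also gives
$$\Lambda(p)=\Big(\sum_k\sqrt{p_k^*}\Big)^2,\qquad\mathbb E[D]\le\Lambda(p)\le h_K\,\mathbb E[D],\qquad h_K=\sum_{k\le K}\frac1k.\tag{9}$$
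The upper bound is an equality for $p_k\propto k^{-2}$. An exit entropy therefore does govern the rate, but multiplicatively: $\ln\Lambda$ is the Rényi entropy of order $\frac12$ of $p^*$.

**Theorem 5 (Sample Complexity).** Let each $w_k$ range over $\{0,1\}^d$, and let $p_w$ be the population exit distribution of $w$.

(a) For every network there is a learner $\hat w$ such that, for all $\mathcal P$,
$$\mathbb E\,L(\hat w)\le\min_w\Big\{L(w)+\sqrt{\frac{d\,\Lambda(p_w)\ln2}{2n}}\Big\}+\frac5{\sqrt n}.$$

(b) For every $p$ there are a network and an input distribution, with $p_w=p$ for all $w$, such that the following holds. If $np_k^*\ge d$ whenever $p_k^*>0$, then every learner has, for some conditional label distribution, expected 0-1 risk at least
$$\min_wL(w)+\frac1{14}\sqrt{\frac{d\,\Lambda(p)}n}.$$

**Proof.** (a) Under the uniform prior, a point mass has $C_k=kd\ln2$. Let $\hat w$ minimize $V(w)=\hat L(w)+\sqrt{d\Lambda(\hat p_w)\ln2/(2n)}$, where $\hat p_w$ is the empirical exit distribution of $w$. By Theorem 1 and Lemma 1(ii), for all $t>0$,
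$$\Pr\big\{L(\hat w)>V(\hat w)+\sqrt{18/n}+t\big\}\le e^{-2nt^2}.$$
Integrating over $t$ gives $\mathbb EL(\hat w)\le\mathbb EV(\hat w)+(\sqrt{18}+\sqrt{\pi/8})/\sqrt n$, and this constant is below $5$. For each fixed $w$ we have $V(\hat w)\le V(w)$. Concavity gives $\mathbb E\sqrt{\Lambda(\hat p_w)}\le\sqrt{\Lambda(p_w)}$.

(b) *Step 1 (Construction).* The distribution function of $p^*$ lies above that of $p$. So we can couple $D^*\sim p^*$ and $D\sim p$ with $D^*\le D$. Let the input be $x=(D^*,I,D)$, with $I$ independent and uniform on $\{1,\dots,d\}$. The network exits at depth $D$ and predicts bit $I$ of $w_{D^*}$. Assumption 1 holds.

*Step 2 (Assouad's Argument).* The pair $(D^*,I)=(k,i)$ has probability $q=p_k^*/d$. For $q>0$, put $\gamma=1/(4\sqrt{nq})\le\frac14$. Given $\sigma\in\{0,1\}^{K\times d}$, let the label equal $\sigma_{k,i}$ with probability $\frac12+\gamma$. Then $w=\sigma$ is a Bayes classifier.

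Flipping $\sigma_{k,i}$ changes the law of $S$ by a KL divergence of
$$2nq\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le16nq\gamma^2=1.$$
By Pinsker's inequality, the total variation distance is at most $1/\sqrt2$. For uniform $\sigma$, any learner's prediction at such an input therefore differs from $\sigma_{k,i}$ with probability at least $\frac12(1-1/\sqrt2)$. Each such mistake costs $2\gamma$. The average excess risk is at least
$$\frac{1-1/\sqrt2}4\sum_{k,i}\sqrt{\frac{p_k^*}{dn}}\ge\frac1{14}\sqrt{\frac{d\Lambda(p)}n}.\qquad∎$$

**Remark 2 (Expected Depth Is Not Enough).** It is asserted in [1, Theorem 5] that $O\big((d\,\mathbb E[D]+H(D)+\ln\frac1\delta)/\epsilon^2\big)$ samples give gap $\epsilon$. Read $d$ as the number of bits per layer. Empirical risk minimization would then have expected excess risk $O\big(\sqrt{(d\,\mathbb E[D]+H(D))/n}\big)$. For $p_k\propto k^{-2}$ we have $H(D)=O(1)$ and $\Lambda=h_K\mathbb E[D]$, so this contradicts (b) as $K\to\infty$. By (9) and (a), the missing factor is at most of order $\ln K$.

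### E. Provable Advantages of Early Exit

**Theorem 6 (Early Exit Advantage).** Let $B_K>0$.

(a) For every partition of $\{1,\dots,K\}$ into sets $I$,
$$\sqrt{\Gamma(B,p)}\le\sum_I\sqrt{p(I)\,B_{\max I}}.$$
In particular, $\Gamma\le B_K$ and $\sqrt\Gamma\le\sum_k\sqrt{p_kB_k}$.

(b) We have $\Gamma(B,p)<B_K$ if and only if $F_k>B_k/B_K$ for some $k$.

**Proof.** A feasible allocation has $\sum_{k\in I}a_k\le B_{\max I}$. Cauchy–Schwarz on each $I$ gives (a). For the one-set partition, equality forces $a=B_Kp$. This allocation is feasible exactly when $B_KF_k\le B_k$ for all $k$, which gives (b). ∎

### F. Explicit Constants

It remains to prove (6). The following lemma removes the dependence on $K$.

**Lemma 2 (Change Points).** Let $m\ge1$ and $\theta>0$. Let $D$ be a function of $z$ with values in $\{1,\dots,K\}$, and let $f_1,\dots,f_{m+1}$ be functions of $z$ with values in $[e^{-\theta},1+\theta]$. For integers $0=k_0\le k_1\le\dots\le k_m\le k_{m+1}=K$, let $T_{\mathbf k}=f_j$ on $\{k_{j-1}<D\le k_j\}$. Then
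$$\mathbb E_S\max_{\mathbf k}M(T_{\mathbf k})\le\min\big\{(K+1)^m,\ 4(eN)^m\big\},\qquad N=\lceil40\,mn\theta^2\rceil.$$

**Proof.** The first bound follows by summing (4) over $\mathbf k$. We prove the second.

*Step 1 (Quantile Cells).* Group the integers $k\in\{0,\dots,K\}$ according to which of $[0,\frac1N],(\frac1N,\frac2N],\dots$ contains $\mathcal P(D\le k)$. This gives at most $N$ integer intervals $[a,b]$, each with $\mathcal P(a<D\le b)\le1/N$.

A *cell* prescribes an interval $[a_j,b_j]$ for each of $k_1,\dots,k_m$. There are at most $N^m$ nonempty cells, and each contains $\mathbf a=(a_1,\dots,a_m)$. It suffices to bound the expected maximum over one cell by $4e^m$.

*Step 2 (The Case $m\theta>1/3$).* Let $T^+$ be the pointwise maximum of $T_{\mathbf k}$ over the cell. It exceeds each $T_{\mathbf k}$ by at most $2\theta$, and only on a set of probability at most $m/N$. Hence
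$$M(T_{\mathbf k})\le M(T^+)\,e^{2mn\theta/N}.$$
The exponent is at most $6m^2n\theta^2/N\le m$. Apply (4) to $T^+$.

*Step 3 (The Case $m\theta\le1/3$: Tilting).* Let $\mathcal P'$ have density $\rho=T_{\mathbf a}/\mathcal PT_{\mathbf a}$ with respect to $\mathcal P$. Then $e^{-2\theta}\le\rho\le e^{2\theta}<2$. Write $\mathbb E'$ for expectation when $S$ is drawn i.i.d. from $\mathcal P'$. By (4),
$$\mathbb E_S\max_{\mathbf k}M(T_{\mathbf k})\le\mathbb E'\max_{\mathbf k}\frac{M(T_{\mathbf k})}{M(T_{\mathbf a})}.$$

Put $g_{j,k}=\ln(f_j/f_{j+1})\,\mathbf 1\{a_j<D\le k\}$, so that $|g_{j,k}|\le2\theta$. By the mean value theorem, $f_j-f_{j+1}=\xi_j\ln(f_j/f_{j+1})$ with $\xi_j\in[e^{-\theta},e^\theta]$. Telescoping gives
$$\ln T_{\mathbf k}-\ln T_{\mathbf a}=\sum_jg_{j,k_j},\qquad T_{\mathbf k}-T_{\mathbf a}=\sum_j\xi_j\,g_{j,k_j}.$$
Since $\theta\le\frac13$, we have $|\rho-\xi_j|\le e^{2\theta}-e^{-\theta}\le4\theta$. Hence $\mathcal P'g_{j,k}-\mathcal P(\xi_jg_{j,k})\le8\theta^2/N$ for $k\in[a_j,b_j]$. It follows that
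$$\ln\frac{M(T_{\mathbf k})}{M(T_{\mathbf a})}\le\frac{8mn\theta^2}N+\sum_{j=1}^mZ_j,\qquad Z_j=\max_{a_j\le k\le b_j}\sum_t\big(g_{j,k}(z_t)-\mathcal P'g_{j,k}\big).$$

*Step 4 (The Case $m\theta\le1/3$: Maximal Inequality).* Symmetrization with independent uniform signs $\varepsilon_t$ gives
$$\mathbb E'e^{mZ_j}\le\mathbb E'\,\mathbb E_\varepsilon\exp\Big(2m\max_k\sum_t\varepsilon_tg_{j,k}(z_t)\Big).$$
Condition on $S$ and order the examples by $D$. The sums on the right are then among the partial sums $U_0=0,U_1,\dots,U_n$ of the terms $\varepsilon_tg_{j,b_j}(z_t)$. Doob's $L^2$ inequality for the submartingale $e^{mU_i}$ bounds the inner expectation by
$$4\,\mathbb E_\varepsilon e^{2mU_n}\le4e^{8m^2\theta^2Y},$$
where $Y$ counts the examples with $a_j<D\le b_j$.

Under $\mathbb E'$, the count $Y$ is binomial with success probability at most $2/N$. Also $8m^2\theta^2<1$, and $e^x-1\le2x$ on $[0,1]$. Therefore $\mathbb E'e^{mZ_j}\le4\exp(32m^2n\theta^2/N)$.

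Finally, $\exp(\sum_jZ_j)\le\frac1m\sum_je^{mZ_j}$ by convexity. The expected maximum over the cell is thus at most $4\exp(40m^2n\theta^2/N)\le4e^m$. ∎

**Proposition 7 (Explicit Constants).** Numbers $A_i$ satisfying (6) exist both for $u^2=2\ln(K+1)$ and for $u=6$.

**Proof.** Fix $w$ and $\theta\in[\theta_i,\theta_{i+1})$. For a grid schedule, $T_\theta(w,\cdot)$ has the form in Lemma 2, with
$$m=i,\qquad f_j=r_{\theta_j}(\ell)\ \ (j\le i),\qquad f_{i+1}=\psi(\theta)^2,\qquad k_j=\#\{k:\lambda_k\le\theta_j\}.$$
The range condition holds because $e^{-\theta}\le\psi(\theta)^2\le1$ and
$$e^{-\lambda}\le\frac\lambda{e^\lambda-1}\le r_\lambda(\ell)\le\frac\lambda{1-e^{-\lambda}}\le1+\lambda.$$
Let $\alpha_i=i^{-2}-(i+1)^{-2}$. Then $\sum_i\alpha_i=1$, $\sum_ii\alpha_i=\pi^2/6$, and $i\alpha_i\le3/(i+1)^2$.

For $u^2=2\ln(K+1)$, take $A_i=i\ln(K+1)$. Since $K\ge2$, we have $\frac{\pi^2}6\ln(K+1)+\frac1e\le u^2$.

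For $u=6$, we have $n\theta^2\le288(i+1)^4$, so $N\le11520(i+1)^5$. Take $A_i=\ln4+i\big(10.4+5\ln(i+1)\big)$. Since $\sum_{j\ge2}j^{-2}\ln j<1$,
$$\sum_i\alpha_iA_i+\frac1e\le\ln4+10.4\cdot\frac{\pi^2}6+15+\frac1e<34<u^2.\qquad∎$$

## IV. Worked Examples

The figures below are evaluations of the formulas. No networks were trained.

**Growth with Depth.** Take $B_k=kb$. Table II compares $\Lambda$ with three groupings from Theorem 6(a). The hybrid grouping, in the spirit of [7], treats the first $j$ exits separately and pools the rest, with the best $j$.

*Table II. Leading complexity term divided by $b$.*

| Exit distribution | $\mathbb E[D]$ | Global, as in (1) | Per-exit | Hybrid | $\Lambda$ |
|---|---|---|---|---|---|
| Uniform | $(K+1)/2$ | $K$ | $\Theta(K^2)$ | $K$ | $K$ |
| $p_k\propto k^{-2}$ | $\Theta(\ln K)$ | $K$ | $\Theta(K)$ | $\Theta(\sqrt K)$ | $\Theta(\ln^2K)$ |
| $p_k\propto k^{-3}$ | $\Theta(1)$ | $K$ | $\Theta(\ln^2K)$ | $\Theta(\ln^2K)$ | $\Theta(1)$ |

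**A Twelve-Layer Network.** Let $n=50{,}000$ and $C_k+\ln(1/\delta)=200k$. Suppose that 70%, 25% and 5% of the training inputs exit at depths 2, 4 and 12. Then $\Lambda\approx6.36$. Theorem 1 bounds the gap by about $0.120$, remainder included, while (1) exceeds $0.154$.

## V. Related Work

**Early-Exit Networks.** Guo, Wu and Yiu [1] proposed that the exit distribution should control generalization, which is the question studied here. Recent theory addresses other aspects of early exit, including the trade-off between computation and error [18] and bounds on exit depth from optimal control [19].

**Trees and Cascades.** The closest earlier bounds that use exit frequencies concern decision trees. Golea et al. [8] introduced an effective number of leaves. Mansour and McAllester [7] weight subtrees by the share of the sample that reaches them. DeSalvo, Mohri and Syed [9] give leafwise Rademacher bounds for cascades. To our knowledge, none of these couples the exits through nested budgets or has a matching lower bound for each exit distribution.

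**Multilevel Bounds.** Weighted sums of prefix divergences, with a vector of temperatures, are due to Asadi and Abbe [10]. Earlier, Audibert and Bousquet [11] combined PAC-Bayes with chaining. The weights in [10] come from Lipschitz constants of the layers, while ours come from observed exits. The concave envelope in Lemma 1 also gives the ground-state energy of Derrida's generalized random energy model [15], [16], and that analogy suggested Definition 1.

**PAC-Bayesian Theory.** For a constant schedule, Corollary 2(a) is the standard linear PAC-Bayes bound; see Catoni [5]. Products of affine functions of the loss are familiar from betting arguments [13]. Step 1 of Theorem 3 is the multinomial argument of Seeger [6] and Adams et al. [12], applied to prefixes. Divergences other than KL can give smaller bounds [14]. They use further information about the posterior, so they fall outside Remark 1.

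## VI. Discussion and Conclusion

**Theoretical Implications.** Given the prefix divergences and the exit frequencies, $\Gamma$ determines the worst-case gap to leading order. Expected depth captures it only up to a logarithmic factor, and no additive Shannon entropy is needed.

**Practical Implications.** Evaluating (2) requires the layerwise divergences and the exit histogram under $Q$. Corollary 2(a) gives a training objective in which deeper layers are regularized less.

**Limitations.** (1) The lower bounds use lookup-table networks, so particular architectures may admit smaller bounds. (2) If all parameters are shared across depths, the profile is constant and $\Gamma$ gives no gain. (3) The constant $18$ is not optimized. (4) We have not measured $\Gamma$ on trained networks.

**Conclusion.** The global divergence and the entropy term of (1) can be replaced by the exit-weighted divergence. The leading constant is optimal, and the remainder is uniform in the number of exits.

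**Future Work.** Our proof uses the linear order of the exits. Finding the sharp functional for branching routes, as in mixtures of experts, is a natural next problem.
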